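# A SHORT CONVERGENCE PROOF FOR AN INEXACT NEWTON METHOD IN ELECTROMYOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motor units in a muscle can be located by fitting simulated potentials to recordings from the skin. For this task, Sproll and Schiela [11] proposed a Newton line-search method with adaptive quadrature and proved its global convergence. This note gives a shorter proof, which needs neither a quadratic remainder estimate, nor a lower bound on the damping factors, nor a bound on the constraint residual. We keep their accuracy conditions and relax the Lipschitz condition used in their proof to a one-sided modulus of continuity. We also verify this remaining condition for the regularized identification problem when the data and quadrature rules are uniformly bounded and the curves stay in a compact part of the muscle.

**Key words.** Armijo line search, global convergence, inexact evaluations, electromyography

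**AMS subject classifications.** 49M15, 65K10, 90C48

## 1. Introduction

An active motor unit sends electrical signals along its muscle fibers, and surface electromyography records the resulting potentials. Can the course of the fibers be recovered from these recordings? Sproll and Schiela turned this question into an optimization problem for a curve, see [10] and also [9]. In [11], they solve it by an augmented Lagrangian method with an inner Newton iteration. Since the integrals in the objective are computed adaptively, each trial of the line search may see a different functional. Their main result [11, Theorem 3.3] states that the derivative of the exact functional nevertheless tends to zero, provided the quadrature meets certain accuracy conditions.

Their proof adapts the textbook analysis of line searches, cf. [6], with the help of an error condition modeled on Carter [3]. A separate lemma integrates a Lipschitz condition to a quadratic upper bound and derives a uniform lower bound on the damping factors. Together with a bound on the constraint residual, this leads to a telescoping sum. Thresholds for acceptable step sizes also underlie recent analyses of inexact line searches, cf., e.g., [1, 4].

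We avoid these preparations by looking at the lengths of the steps actually taken. These tend to zero regardless of the damping factors. A full step equals the search direction. A damped step follows a rejected trial of comparable length, and a short trial can only be rejected if the direction is short. In both cases, the directions tend to zero.

The tools are classical. Applying the mean value theorem to the last rejected trial is familiar from exact Armijo methods, see [2, Proposition 1.2.1]. Uniform continuity replaces Lipschitz continuity in [7, Section 14.2] and, for convex problems in Hilbert space, in [8]. The passage from sufficient decrease to vanishing steps appears, e.g., in [5, Section 3]. From [11] we retain the comparison of computed and exact decrease and the bound of the derivative by the direction. Our contribution is to combine these ideas into one short argument for functionals that change from trial to trial.

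Section 2 recalls the problem. Section 3 describes the method, proves the theorem, and then verifies its continuity assumption for the model. Section 4 gives two examples concerning this assumption. The proof of the theorem is complete in Section 3.2 and uses no lemma from the literature.

## 2. The Optimization Problem

A motor unit is represented by a curve $u\in X:=H^2(-1,1,\mathbb R^3)$. We write $\|\cdot\|$ for the norm of $X$ and $\|\cdot\|_*$ for the induced norms of linear and bilinear forms. The scalar product and norm of $H^1(-1,1,\mathbb R)$ carry the index $1,2$.

At electrode $i\in\{1,\dots,n\}$ and time $t\in[0,T]$, the misfit between simulation and measurement has the form
$$
z_i(u,t)=\int_{[-1,1]}\omega_i(u(\tau))\,\mathrm d\kappa_t(\tau)-b_i(t). \tag{2.1}
$$
Here $\omega_i$ is the impulse response of the electrode, the signed measure $\kappa_t$ describes the moving and stationary sources, and $b_i$ collects the data and all other terms independent of $u$. With weights $\alpha_1,\alpha_2\ge0$, a reference curve $u_{ref}$, and a signal speed $\nu>0$, let
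$$
J_1(u)=\frac12\int_0^T|z(u,t)|^2\,\mathrm dt,\qquad
\tilde J_2(u)=\frac{\alpha_1}2\|u-u_{ref}\|_{L^2}^2+\frac{\alpha_2}2\|\ddot u\|_{L^2}^2,\qquad
G(u)=|\dot u|^2-\nu^2 .
$$
The inner iteration of [11] fixes a multiplier $\lambda\in H^1(-1,1,\mathbb R)$ and a penalty parameter $\mu>0$ for the constraint $G(u)=0$. It seeks a stationary point of
$$
\mathcal L(u)=J_1(u)+J_2(u),\qquad J_2(u)=\tilde J_2(u)+\langle\lambda+\tfrac\mu2G(u),G(u)\rangle_{1,2}.
$$
By the usual completion of the square, the last term equals $(\|\lambda+\mu G(u)\|_{1,2}^2-\|\lambda\|_{1,2}^2)/(2\mu)$. Thus, for feasible and infeasible curves alike,
$$
\mathcal L(u)\ \ge\ \tilde J_2(u)-\frac{\|\lambda\|_{1,2}^2}{2\mu}\ \ge\ -\frac{\|\lambda\|_{1,2}^2}{2\mu}. \tag{2.2}
$$

A quadrature rule $Q$ replaces $\kappa_t$ in (2.1) by a finite combination $\kappa_{Q,t}$ of point masses. This defines $z_Q$, $J_{1,Q}$, and $\mathcal L_Q=J_{1,Q}+J_2$. As in [11], the values and derivatives requested by the algorithm are assumed to exist.

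## 3. Convergence Analysis

### 3.1. The Inexact Newton Line Search

At the iterate $u_k$, the method selects a rule $Q$ and a bilinear form $H_k$, which is a modified Hessian of $\mathcal L_Q$. The search direction $\delta u_k$ and its counterpart $\delta v_k$ for the exact derivative solve
$$
H_k(\delta u_k,\cdot)=-\mathcal L_Q'(u_k),\qquad H_k(\delta v_k,\cdot)=-\mathcal L'(u_k). \tag{3.1}
$$
The line search tries $\beta=1,q,q^2,\dots$ for a fixed $q\in\,]0,1[$; the implementation in [11] takes $q=1/2$. Each trial may use its own rule $Q_\beta$. Suppressing the index $k$, we set
$$
\varphi_\beta(s):=\mathcal L_{Q_\beta}(u_k+s\,\delta u_k).
$$
The damping factor $\beta_k$ is the first trial that passes the Armijo test
$$
\varphi_\beta(\beta)-\varphi_\beta(0)\le\eta\beta\,\varphi_\beta'(0), \tag{3.2}
$$
and $u_{k+1}=u_k+\beta_k\delta u_k$. We denote the computed decrease by $D_k:=\varphi_{\beta_k}(0)-\varphi_{\beta_k}(\beta_k)$.

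In this notation, the hypotheses listed in [11, Theorem 3.3] are
$$
|\mathcal L(u_k)-\mathcal L(u_{k+1})-D_k|\le\varsigma|D_k|, \tag{A1}
$$
$$
\varphi_\beta'(0)\le\sigma\mathcal L_Q'(u_k)\delta u_k\le-\sigma\gamma\|\delta u_k\|^2\quad\text{for every trial }\beta, \tag{A2}
$$
$$
\|\delta v_k\|\le\Theta\|\delta u_k\|,\qquad\|H_k\|_*\le\Gamma. \tag{A3}
$$
In order, these are the conditions (3.4), (3.9), (3.7), and (3.12) of [11], followed by the Hessian bound. Algorithm 2 of [11] also has a branch that discards the direction if the first inequality in (A2) fails. Under the hypotheses, this branch is never entered. We omit the stopping test so that the sequence of iterates is infinite.

The proof in [11] uses one more hypothesis, which enters through its Lemma 3.2. It is the Lipschitz condition
$$
|\varphi_\beta'(s)-\varphi_\beta'(0)|\le Ls\|\delta u_k\|^2,\qquad 0\le s\le\beta, \tag{3.3}
$$
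with one constant $L$ for all steps and trials. We need less. Let $m:[0,\infty[\,\to[0,\infty]$ be any function with $\lim_{r\to0}m(r)=m(0)=0$. We require for every trial $\beta$ that
$$
\varphi_\beta'(s)-\varphi_\beta'(0)\le m(\beta\|\delta u_k\|)\,\|\delta u_k\|,\qquad 0\le s\le\beta. \tag{A4}
$$
If the right-hand side is infinite, nothing is required, not even differentiability for $s>0$. Condition (3.3) gives (A4) with $m(r)=Lr$, so the following theorem contains [11, Theorem 3.3].

### 3.2. Global Convergence

**THEOREM 3.1.** *Fix $\varsigma,\eta\in\,]0,1[$, constants $\gamma,\Gamma,\sigma,\Theta>0$, and a function $m$ as above. If (A1)–(A4) hold in each step, then every line search terminates and*
$$
\lim_{k\to\infty}\|\mathcal L'(u_k)\|_*=0 .
$$

*Proof.* Suppose that a trial $\beta$ fails (3.2). Then $\delta u_k\neq0$, and we claim that
$$
\|\delta u_k\|\le C\,m(\beta\|\delta u_k\|),\qquad C:=\frac1{(1-\eta)\sigma\gamma}. \tag{3.4}
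$$
We may assume that the right-hand side is finite. The mean value theorem yields $s\in\,]0,\beta[$ with $\varphi_\beta'(s)>\eta\varphi_\beta'(0)$, and the claim follows from
$$
C^{-1}\|\delta u_k\|^2\overset{\text{(A2)}}{\le}(\eta-1)\varphi_\beta'(0)<\varphi_\beta'(s)-\varphi_\beta'(0)\overset{\text{(A4)}}{\le}m(\beta\|\delta u_k\|)\,\|\delta u_k\|.
$$
Since (3.4) is false for small $\beta$, the line search terminates.

Let $\ell_k:=\beta_k\|\delta u_k\|$ be the length of the accepted step. From (3.2), (A2), and $\beta_k\le1$, we get $D_k\ge\eta\sigma\gamma\,\ell_k^2$. Hence, by (A1),
$$
\mathcal L(u_k)-\mathcal L(u_{k+1})\ge(1-\varsigma)\eta\sigma\gamma\,\ell_k^2 . \tag{3.5}
$$
The sequence $\mathcal L(u_k)$ is thus nonincreasing, and it converges by (2.2). Therefore, $\ell_k\to0$.

Now either $\beta_k=1$ and $\|\delta u_k\|=\ell_k$, or the trial $\beta_k/q$ was rejected and satisfies (3.4). With (3.1) and (A3), we conclude
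$$
\|\mathcal L'(u_k)\|_*\le\Gamma\Theta\|\delta u_k\|\le\Gamma\Theta\max\{\ell_k,\ C\,m(\ell_k/q)\}\to0. \qquad\blacksquare
$$

In [11], the lower bound for $\mathcal L(u_k)$ comes from a bound on $\|G(u_k)\|_{1,2}$, which is justified there by the admissibility of the iterates. The inner iteration does not enforce admissibility, and (2.2) makes this part of the argument unnecessary.

### 3.3. The Continuity Condition in the Model

The next result is not needed for Theorem 3.1. It shows that (A4) follows from the structure of the identification problem as long as the curves keep away from the boundary of the muscle domain $\Omega_M$. Its smoothness assumption holds in the model, where $\omega_i\in C^\infty(\Omega_M)$, see [11, Section 4.1]. Its assumption on $\kappa_{Q,t}$ holds for bounded sources and composite Gauß rules, since their weights are positive and add up to $2$.

**LEMMA 3.2.** *Let $\alpha_1,\alpha_2>0$, let $\omega_i\in C^2(\Omega_M)$, and let the $b_i$ be bounded. Assume that the total variations of the measures $\kappa_{Q,t}$ are bounded uniformly in $t$ and in the rules used, and that all curves $u_k$ lie in one compact subset of the open set $\Omega_M$. If (A1) and (A2) hold in each step, then so does (A4), with a fixed function $m$.*

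*Proof.* The derivation of (3.5) for a completed step did not use (A4). Thus $\mathcal L(u_k)\le\mathcal L(u_0)$ for all iterates, and $\tilde J_2(u_k)$ is bounded by (2.2). Since $\|u\|_{L^2}+\|\ddot u\|_{L^2}$ is an equivalent norm on $X$, the iterates are bounded.

Let $U$ be the union of the open balls of radius $r_0$ around the iterates. Because $X$ embeds continuously into $C([-1,1],\mathbb R^3)$, we can choose $r_0>0$ such that all curves in $U$ lie in one compact subset of $\Omega_M$. On this subset, the $\omega_i$ and their first two derivatives are bounded. By the bound on the total variations, $z_Q$, $z_Q'$, and $z_Q''$ are bounded on $U$, uniformly in $Q$ and $t$. Hence the forms
$$
J_{1,Q}''(u)(v,w)=\int_0^T z_Q'(u,t)v\cdot z_Q'(u,t)w+z_Q(u,t)\cdot z_Q''(u,t)(v,w)\,\mathrm dt
$$
are uniformly bounded on $U$.

Multiplication is continuous on $H^1(-1,1,\mathbb R)$, so $J_2$ is a continuous polynomial of degree four on $X$. Thus $J_2''$ is bounded on the bounded set $U$. Altogether, $\|\mathcal L_Q''\|_*\le L$ on $U$ with $L$ independent of $Q$. This gives (3.3) whenever $\beta\|\delta u_k\|<r_0$. Hence (A4) holds with $m(r)=Lr$ for $r<r_0$ and $m(r)=\infty$ otherwise. $\blacksquare$

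## 4. Two Examples

The proof of Theorem 3.1 uses the special form of $\mathcal L$ only through its lower bound. It therefore applies to any differentiable functional on a normed space that is bounded below. In both examples we take $X=\mathbb R$, $H_k=1$, and $\eta=q=1/2$, and we use the exact direction $\delta u_k=\delta v_k=-\mathcal L'(u_k)$.

### 4.1. Failure without a Continuity Condition

In this general setting, (A1)–(A3) alone do not imply convergence to stationarity. Let $\mathcal L(u)=u^2/2$ and $u_0=1$. In step $k$, evaluate exactly if $\beta\le2^{-k-2}$, and otherwise use
$$
\mathcal L_{Q_\beta}(u)=\mathcal L(u)+\beta^{-1}(u-u_k)\bigl(u-(1-\beta)u_k\bigr).
$$
The perturbation vanishes at $u_k$ and at the trial point. Thus every trial computes the exact difference
$$
\varphi_\beta(\beta)-\varphi_\beta(0)=-(\beta-\beta^2/2)\,u_k^2 .
$$
The slope $\varphi_\beta'(0)$ is $-u_k^2$ for exact trials and $-2u_k^2$ for perturbed ones. Hence (A1)–(A3) hold with $\gamma=\Gamma=\sigma=\Theta=1$ and any $\varsigma$. For $u_k\ne0$, the perturbed trials fail (3.2) and the exact ones pass. By induction, $\beta_k=2^{-k-2}$ and
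$$
\mathcal L'(u_k)=u_k=\prod_{j<k}(1-2^{-j-2})\ge1-\sum_{j\ge0}2^{-j-2}=\frac12 .
$$

### 4.2. Convergence with Vanishing Damping Factors

Under our hypotheses, the lower bound on $\beta_k$ used in [11] can fail. Let $\mathcal L(u)=\frac23|u|^{3/2}$ be evaluated exactly. Then (A1)–(A3) hold as before, and (A4) holds with $m(r)=\sqrt{2r}$. The theorem gives $|u_k|^{1/2}=|\mathcal L'(u_k)|\to0$.

Choose $u_0$ transcendental. Since $(u_{k+1}-u_k)^2=\beta_k^2|u_k|$ with rational $\beta_k$, the number $u_k$ is algebraic whenever $u_{k+1}$ is. Thus no iterate is zero. From (3.2) and $\mathcal L\ge0$, we get $\frac12\beta_k|u_k|\le\frac23|u_k|^{3/2}$, and so $\beta_k\to0$.

## 5. Conclusion

The convergence theorem of [11] follows from two inequalities: (3.4) for a rejected trial and (3.5) for an accepted one. Besides the original accuracy conditions, they need only a common one-sided modulus of continuity for the computed slopes. As in [11], the result concerns the inner iteration with fixed $\lambda$ and $\mu$. Lemma 3.2 does not cover finite element approximations of the impulse responses, whose gradients jump across element faces.
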